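# Optimal solution sets of convex infinite programs with generically centred Gaussian kernels

Claude

*Autonomous unpublished manuscript*

**Abstract** Lagrange multiplier characterizations do not tell whether a convex infinite program has one solution or many. We decide this for two classes of programs built on $n$ Gaussians, or on other exponentially tilted positive smooth functions. The index set is a countable disjoint union of smooth submanifolds of $\mathbb R^d$, with $d$ arbitrary. For almost every choice of the centres, the points at which any nonzero combination of the Gaussians is tangent to a fixed smooth function give linearly independent evaluation vectors. Two consequences follow, with exceptional centres that do not depend on the data. For programs over measures whose objective, as a function of the moments, is quasi-convex and has no local minimizer, all solutions are carried by the same $n$ or fewer points. In particular, maximum likelihood estimation of a Gaussian location mixture and total variation deconvolution have at most one solution. On a compact infinite index set, every differentiable function has a unique best uniform approximation by the Gaussians, and the error grows quadratically near it if the function is $C^2$. For $d\ge2$ this uniqueness can fail for Lipschitz functions and for collinear centres.

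**Keywords** Convex infinite programs · Solution sets · Lagrange multipliers · Chebyshev approximation · Gaussian kernels

**Mathematics Subject Classification** 90C25 · 90C34 · 41A52 · 41A63

## 1 Introduction

Let $T\subset\mathbb R^d$ and put

$$a_j(t):=w_j(t)\,e^{\langle y_j,t\rangle},\qquad t\in T,\quad j=1,\dots,n, \tag{1}$$

where the $w_j$ are fixed positive smooth functions and $y=(y_1,\dots,y_n)\in(\mathbb R^d)^n$. Up to constant factors, Gaussians with fixed covariance matrices have this form, and $y$ is a linear function of their centres. We study two programs built on these functions. The first has infinitely many variables:

$$\begin{array}{lll}\text{(P)}&\text{Minimize}& h\big(\int a_1\,d\mu,\dots,\int a_n\,d\mu,\int b\,d\mu\big)\\ &\text{subject to}&\mu\text{ is a nonnegative measure on }T.\end{array}$$

Here $b$ is a fixed positive smooth function. The function $h:\mathbb R^{n+1}\to\mathbb R\cup\{+\infty\}$ is convex, or only quasi-convex, and carries the data and any further constraints. The second program, that of best uniform approximation of a function $F$, has infinitely many constraints:

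$$\begin{array}{lll}\text{(Q)}&\text{Minimize}&e\\ &\text{subject to}&\big|F(t)-\sum_j x_ja_j(t)\big|\le e,\quad\forall t\in T.\end{array}$$

Descriptions of the solution set of a convex program in terms of one solution go back to Mangasarian (1988); see also Burke and Ferris (1991) and Jeyakumar et al. (2004). Son and Dinh (2008) treated infinite programs. They showed that the constraints supporting one Lagrange multiplier are active at every solution, and they also described the solution set through a minimizing sequence. Such results leave open whether the conditions obtained admit a second solution. For (P) and (Q), the answer depends on linear relations among the vectors $a(t):=(a_1(t),\dots,a_n(t))$ at the active points.

If $d=1$, the $w_j$ coincide and the $y_j$ are distinct, any $n$ distinct points give independent vectors. This is the condition of Haar (1918). By the theorem of Mairhuber (1956), no system of $n\ge2$ continuous functions satisfies it on a set with interior points when $d\ge2$. Hence (Q) then has several solutions for some continuous $F$. Collatz (1956) recovered uniqueness for affine approximation of $C^1$ functions on strictly convex plane domains. Rivlin and Shapiro (1960) showed that this does not extend to polynomials of higher degree or in more variables; see also Roshchina et al. (2019).

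The situation for (P) is similar. The maximum likelihood estimator of a Gaussian location mixture is unique on the line (Lindsay and Roeder 1993), but can be non-unique in the plane (Soloff et al. 2025). Uniqueness in deconvolution is usually derived from a certificate adapted to the data (Duval and Peyré 2015). For finite $T$, a general position condition gives uniqueness for all data (Tibshirani 2013). The known genericity theorems perturb the objective (Bolte et al. 2009; Drusvyatskiy et al. 2016), or perturb the constraints within a function space (Jongen and Zwier 1985).

In this work only $y$ is generic, and the data $h$ and $F$ are not perturbed. The set $T$ may be any countable disjoint union of smooth submanifolds.

- Firstly, for almost every $y$, the vectors $a(t)$ are linearly independent on the set where any nonzero combination of the $a_j$ is tangent to a fixed smooth function (Theorem 3.1).
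- Secondly, for every quasi-convex $h$ without a local minimizer, all solutions of (P) are carried by one set of at most $n$ points. There is at most one solution if, in addition, $h$ is constant on no segment of its domain (Theorem 4.1). No constraint qualification is needed, and signed measures can be treated too (Theorem 4.2).
- Thirdly, for compact infinite $T$ and continuous $w_j$, problem (Q) has exactly one solution for every differentiable $F$. For $F$ of class $C^2$, every minimizing sequence converges at the rate of the square root of its optimality gap (Theorem 5.1).

Thus Gaussians with random centres have Haar's uniqueness property for differentiable functions, for all $n$ and $d$. We know of no earlier result of this kind for $d\ge2$.

Several tools are borrowed. Differentiating at the active points is the idea of Collatz and of Rivlin and Shapiro. Sard's theorem was applied to maps on atomic measures by di Dio and Schmüdgen (2018). Weaker forms of strong uniqueness for differentiable functions on an interval were studied by Kroó (1983). The new step is Lemma 3.1, which adapts the term-removal argument behind Descartes' rule of signs and allows Sard's theorem to be applied to $y$ alone.

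Section 2 fixes notation and records two lemmas. Section 3 proves the independence theorem. Sections 4 and 5 treat (P) and (Q), respectively.

## 2 Preliminaries

Throughout, $T$ is the disjoint union of finitely or countably many $C^\infty$ submanifolds of $\mathbb R^d$ without boundary, called *strata*. Strata may have any dimension from $0$ to $d$. Examples are $\mathbb R^d$, finite sets, balls, spheres, polytopes and all semialgebraic sets.

A function on $T$ is called *differentiable*, $C^2$ or *smooth* if its restriction to each stratum is differentiable, $C^2$ or $C^\infty$. We write $d\varphi(t)$ for the differential at $t$ of the restriction of $\varphi$ to the stratum containing $t$. If a differentiable $\varphi$ attains its minimum or maximum over $T$ at $t$, then $d\varphi(t)=0$.

The $w_j$ in (1) are positive and smooth. For $x\in\mathbb R^n$ we put

$$p_x:=\sum_{j=1}^n x_ja_j,\qquad J(x):=\{j\mid x_j\ne0\}.$$

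For $J\subset\{1,\dots,n\}$, let $a_J(t):=(a_j(t))_{j\in J}$. The dependence on $y$ is suppressed. "Almost every" refers to Lebesgue measure.

Given positive definite matrices $\Sigma_j$, the *Gaussians with centres* $z_j$ are

$$\varphi_j(t):=\exp\big(-\tfrac12\langle\Sigma_j^{-1}(t-z_j),t-z_j\rangle\big).$$

They are positive constant multiples of the functions (1) with $w_j(t)=\exp(-\frac12\langle\Sigma_j^{-1}t,t\rangle)$ and $y_j=\Sigma_j^{-1}z_j$. Such factors can be absorbed in $x$ or in $h$. So every result proved below for almost every $y$ holds for Gaussians with almost every choice of centres.

The theorem of Sard (1942) states that the critical values of a $C^\infty$ map from a second countable manifold to $\mathbb R^m$ form a null set. We use it in the following standard form.

**Lemma 2.1** *Let $M$ be a second countable $C^\infty$ manifold and $G:M\times\mathbb R^m\to\mathbb R$ a $C^\infty$ function. The set of $y\in\mathbb R^m$ for which some $\theta\in M$ satisfies*

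$$G(\theta,y)=0,\qquad d_\theta G(\theta,y)=0,\qquad d_yG(\theta,y)\neq0 \tag{2}$$

*is null.*

*Proof* The set $W:=\{G=0,\ d_yG\ne0\}$ is a $C^\infty$ hypersurface. At a point satisfying (2), its tangent space is $T_\theta M\times\ker d_yG$. The projection $W\to\mathbb R^m$ is therefore not a submersion at that point, so $y$ is one of its critical values. □

The next inequality is due to Glaeser (1963).

**Lemma 2.2** *Let $q\in C^2[-1,1]$ be nonnegative, and let $L>0$ satisfy $L\ge2q(0)$ and $L\ge\max|q''|$. Then $q'(0)^2\le2Lq(0)$.*

*Proof* Taylor's formula gives $\tau|q'(0)|\le q(0)+L\tau^2/2$ for $0<\tau\le1$. If $q(0)=0$, let $\tau\to0$. Otherwise take $\tau=(2q(0)/L)^{1/2}$. □

## 3 Linear independence on contact sets

Fix a finite family $\mathcal B$ of smooth functions on $T$. The *contact set* of $x\in\mathbb R^n$ is

$$Z(x):=\{t\in T\mid p_x(t)=g(t)\text{ and }dp_x(t)=dg(t)\text{ for some }g\in\mathcal B\}.$$

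We begin with an algebraic fact that holds for every $y$.

**Lemma 3.1** *Let $J\neq\emptyset$, and let $t_1,\dots,t_k$ be distinct points of $T$ such that the family $(a_J(t_i))_i$ is linearly dependent and each proper subfamily is independent. If $\sum_i\nu_ia_J(t_i)=0$ with $\nu\ne0$, then*

$$\sum_{i=1}^k\nu_i\,a_j(t_i)\,t_i\ne0\quad\text{in }\mathbb R^d\quad\text{for some }j\in J.$$

*Proof* Since $a_J$ vanishes nowhere, $k\ge2$. By minimality, all $\nu_i$ are nonzero. Suppose that the displayed sum vanishes for every $j\in J$. Choose a linear form $\ell$ on $\mathbb R^d$ with $\ell(t_2)\ne\ell(t_1)$. Apply $\ell$ to these sums and subtract $\ell(t_1)$ times the given relation. This yields

$$\sum_{i=2}^k\nu_i\big(\ell(t_i)-\ell(t_1)\big)a_J(t_i)=0.$$

The coefficient with $i=2$ is nonzero, which contradicts minimality. □

**Theorem 3.1** *For almost every $y\in(\mathbb R^d)^n$ the following holds. For every $x\ne0$, the vectors $a_{J(x)}(t)$, $t\in Z(x)$, are linearly independent. In particular, the vectors $a(t)$, $t\in Z(x)$, are linearly independent, and $Z(x)$ has at most $|J(x)|\le n$ points.*

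*Proof* Suppose that the conclusion fails for $y$ and some $x\neq0$, and put $J:=J(x)$. Choose distinct points $t_1,\dots,t_k\in Z(x)$ for which $(a_J(t_i))_i$ is a minimal dependent family, and choose $\nu\ne0$ with

$$\sum_{i=1}^k\nu_ia_J(t_i)=0. \tag{3}$$

Let $T_i$ be the stratum containing $t_i$, and let $g_i\in\mathcal B$ satisfy

$$p_x(t_i)=g_i(t_i),\qquad dp_x(t_i)=dg_i(t_i). \tag{4}$$

On $M\times(\mathbb R^d)^n$, where $M:=\mathbb R^k\times\mathbb R^J\times T_1\times\dots\times T_k$, define the $C^\infty$ function

$$G(\nu',x',t',y'):=\sum_{i=1}^k\nu_i'\Big(\sum_{j\in J}x_j'\,w_j(t_i')\,e^{\langle y_j',t_i'\rangle}-g_i(t_i')\Big).$$

Evaluate it at $\theta:=(\nu,x_J,t_1,\dots,t_k)$ and $y$.

- By the first equation in (4), $G$ and its derivatives in $\nu'$ vanish.
- By (3), its derivatives in $x'$ vanish.
- By the second equation in (4), its differential in each $t_i'$ vanishes.

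On the other hand,

$$\nabla_{y_j}G(\theta,y)=x_j\sum_{i=1}^k\nu_i\,a_j(t_i)\,t_i,\qquad j\in J.$$

Since $x_j\ne0$ for all $j\in J$, Lemma 3.1 shows that one of these vectors is nonzero. Thus (2) holds, and $y$ belongs to the null set that Lemma 2.1 associates with $G$.

The function $G$ depends only on $k$, $J$, the strata $T_i$ and the functions $g_i$. There are countably many choices of these, so the exceptional $y$ form a null set. □

We call $y$, or the corresponding centres, *admissible for* $\mathcal B$ if the conclusion of Theorem 3.1 holds.

**Corollary 3.1** *Suppose that $T$ has finitely many strata, all semialgebraic, that $\mathcal B$ consists of polynomials, and that the functions are Gaussians.*

(i) *For fixed $\Sigma_j$, the admissible centres contain an open set of full measure.*

(ii) *Let $\Sigma_j=\sigma^2I$ for all $j$. Almost every choice of centres is admissible for all but finitely many $\sigma>0$.*

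*Proof* A failure of admissibility is witnessed by a vector $x$ and at most $n+1$ points. So the inadmissible parameters form a set definable in the real exponential field, which is o-minimal (Wilkie 1996). A definable null set has a null closure, and a definable null subset of $\mathbb R$ is finite (van den Dries 1998). The first fact gives (i). By Theorem 3.1 and Fubini's theorem, for almost every choice of centres the inadmissible $\sigma$ form a null set. The second fact then gives (ii). □

*Example 3.1* Let $T=\mathbb R^d$ and $\mathcal B=\{0,1\}$. By rescaling $x$, we see that for almost all centres every nonzero combination of $n$ Gaussians has at most $n$ critical points on each of its level sets. This holds for all coefficients, of either sign.

*Example 3.2* Let $b$ be positive and smooth, let $y$ be admissible for $\{b\}$, and consider the semi-infinite system $p_x(t)\le b(t)$, $t\in T$. No index is active at $x=0$. At any other feasible $x$, the active indices lie in $Z(x)$. Hence the linear independence constraint qualification holds at every feasible point. For every differentiable objective, a solution therefore has at most one Lagrange multiplier in the sense of Son and Dinh (2008).

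*Remark 3.1* Real exponentials cannot be replaced by trigonometric functions. For $T=\mathbb R^d$ with $d\ge2$, the function $\cos\langle y_1,t\rangle$ is tangent to the constant $1$ along a hyperplane, whatever $y_1$ is.

## 4 Characterizations of the solution set of the problem (P)

Fix a positive smooth function $b$ on $T$. Let $\mathcal M$ be the space of signed Borel measures on $T$ for which $a_1,\dots,a_n,b$ are integrable, and let $\mathcal M_+$ be its nonnegative cone. Put

$$A\mu:=\int a\,d\mu\in\mathbb R^n,\qquad B\mu:=\int b\,d|\mu|.$$

Problem (P) is to minimize $h(A\mu,B\mu)$ over $\mathcal M_+$. We assume that its optimal value $\alpha$ is less than $+\infty$, and denote its solution set by $S$. We impose the condition

(H) no point of $\operatorname{dom}h$ is a local minimizer of $h$ on $\mathbb R^{n+1}$.

It holds, for instance, if $h$ is strictly increasing in its last argument wherever it is finite. Some such condition is needed: for $h\equiv0$, every measure is a solution.

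In this section $y$ is admissible for $\mathcal B=\{0,b,-b\}$. By Theorem 3.1 this excludes only a null set, which does not depend on $h$.

**Theorem 4.1** *Let $h$ be quasi-convex and satisfy* (H).

(i) *There is a set $Z\subset T$ of at most $n$ points, with $a(t)$, $t\in Z$, linearly independent, such that*

$$S=\Big\{\sum_{t\in Z}m_t\delta_t\ \Big|\ m_t\ge0,\ \ h\Big(\sum_{t\in Z}m_t\big(a(t),b(t)\big)\Big)=\alpha\Big\}.$$

*In particular, two solutions with the same value of $A\mu$ are equal.*

(ii) *If $h$ is not constant on any nontrivial segment of $\operatorname{dom}h$, then $S$ has at most one element.*

(iii) *In the situation of* (ii), *suppose that $T$ is compact, that $b$ and the $w_j$ are continuous on $T$, and that $h$ is lower semicontinuous. Then every minimizing sequence with bounded total masses converges weakly\* to a solution, which is the only one.*

*Proof* (i) If $S=\emptyset$, take $Z=\emptyset$. Otherwise consider the convex cone

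$$K:=\{(A\mu,B\mu)\mid\mu\in\mathcal M_+\},$$

and let $\Gamma$ be the set of minimizers of $h$ over $K$. It is nonempty, and it is convex because $h$ is quasi-convex. By (H), it does not meet the interior of $K$.

Choose a point in the relative interior of $\Gamma$. There is a nonzero linear form

$$\ell(u,\beta)=\kappa\beta-\langle x,u\rangle$$

that is nonnegative on $K$ and vanishes at this point. Then $\ell$ vanishes on all of $\Gamma$. After scaling, $\kappa\in\{-1,0,1\}$.

Applying $\ell$ to Dirac measures gives $\kappa b-p_x\ge0$ on $T$. For $\mu\in S$ we have $\int(\kappa b-p_x)\,d\mu=0$. Hence every solution is concentrated on

$$Z:=\{t\in T\mid p_x(t)=\kappa b(t)\}.$$

If $x=0$, then $\kappa\ne0$ and $Z=\emptyset$. If $x\ne0$, each point of $Z$ minimizes $\kappa b-p_x$ over $T$, so $Z\subset Z(x)$. By admissibility, the vectors $a(t)$, $t\in Z$, are independent and $|Z|\le n$.

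This gives the formula for $S$. It also shows that a measure concentrated on $Z$ is determined by $A\mu$.

(ii) The function $h$ is constant on the convex set $\Gamma$, so $\Gamma$ has at most one point. Now apply (i).

(iii) Every subsequence has a weakly\* convergent subsequence. The map $\mu\mapsto(A\mu,B\mu)$ is weakly\* continuous on $\mathcal M_+$, and $h$ is lower semicontinuous. So each such limit is a solution. By (ii), all these limits coincide. □

The form $\ell$ is a Fritz John multiplier shared by all solutions, as in the characterizations of Son and Dinh (2008). What Theorem 3.1 adds is that its contact set is finite and carries no linear relation.

For signed measures we consider

$$\begin{array}{lll}\text{(P1)}&\text{Minimize}&h_0(A\mu)+\int b\,d|\mu|\\&\text{subject to}&\mu\in\mathcal M,\end{array}$$

where $h_0:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is convex. We again assume that the optimal value is less than $+\infty$.

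**Theorem 4.2** *All solutions of* (P1) *are concentrated on one set $Z$ of at most $n$ points, with $a(t)$, $t\in Z$, linearly independent. If $h_0$ is strictly convex on its domain, then* (P1) *has at most one solution.*

*Proof* Suppose that a solution exists. Put $h(u,\beta):=h_0(u)+\beta$ and

$$K':=\{(A\mu,\beta)\mid\mu\in\mathcal M,\ \beta\ge B\mu\}.$$

This is a convex cone. The set $\Gamma$ of minimizers of $h$ over $K'$ is convex and misses the interior of $K'$. It contains $(A\mu,B\mu)$ for every solution $\mu$. As before, some nonzero form $\kappa\beta-\langle x,u\rangle$ is nonnegative on $K'$ and vanishes on $\Gamma$.

Testing with $\pm\delta_t$ gives $|p_x|\le\kappa b$ on $T$, so we may assume $\kappa\in\{0,1\}$. Every solution satisfies

$$0=\kappa B\mu-\int p_x\,d\mu\ \ge\ \int(\kappa b-|p_x|)\,d|\mu|,$$

and is therefore concentrated on $Z:=\{|p_x|=\kappa b\}$. If $x=0$, this set is empty. Otherwise each of its points minimizes $\kappa b-p_x$ or $\kappa b+p_x$, so $Z\subset Z(x)$. Admissibility gives the first assertion.

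If $h_0$ is strictly convex on its domain, all solutions have the same value of $A\mu$, since otherwise a midpoint would be better. Hence they coincide. □

Taking $b=1$, we obtain two results for the Gaussians $\varphi_j$ with arbitrary fixed covariance matrices, in any dimension.

**Corollary 4.1** (Mixture likelihood) *For almost every $(z_1,\dots,z_n)$, and then for all weights $\pi_1,\dots,\pi_n>0$, the function*

$$\mu\mapsto\sum_{j=1}^n\pi_j\log\int\varphi_j\,d\mu$$

*has at most one maximizer among the probability measures on $T$. The maximizer has at most $n$ atoms and no other mass.*

*Proof* Put $h(u,\beta)=-\sum_j\pi_j\log u_j$ if all $u_j>0$ and $\beta=1$, and $h=+\infty$ otherwise. This function is strictly convex on its domain. It satisfies (H), since it decreases when $u_1$ increases. Apply Theorem 4.1. □

For $T=\mathbb R^d$, the existence of some maximizer with at most $n$ atoms is classical (Lindsay 1983). By Corollary 4.1, the estimator is almost surely unique whenever the sample has a joint density. The non-uniqueness found by Soloff et al. (2025) is thus confined to a null set of samples.

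**Corollary 4.2** (Deconvolution) *For almost every $(z_1,\dots,z_n)$, and then for all $\zeta\in\mathbb R^n$ and $\lambda>0$, the function*

$$\mu\mapsto\frac12\sum_{j=1}^n\Big(\int\varphi_j\,d\mu-\zeta_j\Big)^2+\lambda|\mu|(T)$$

*has at most one minimizer among the finite signed measures on $T$. The same holds for the minimization of $|\mu|(T)$ subject to $\int\varphi_j\,d\mu=\zeta_j$, $j=1,\dots,n$.*

*Proof* Apply Theorem 4.2 with $h_0(u)=|u-\zeta|^2/(2\lambda)$, and with $h_0$ the indicator function of $\{\zeta\}$. □

No separation or sparsity assumption is made on the data. The corollary does not assert that the minimizer equals a measure that generated them.

## 5 The solution set of the problem (Q)

In this section $T$ is compact and infinite, the $w_j$ are continuous on $T$, and $\|\cdot\|$ is the uniform norm on $T$. We identify a solution of (Q) with a minimizer of $x\mapsto\|F-p_x\|$, and denote the optimal value by $E$.

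We use the classical multiplier rule for (Q) (Rivlin and Shapiro 1961). If $F$ is continuous, $\bar x$ is a solution and $E>0$, then there are distinct points $t_1,\dots,t_r\in T$, signs $\varepsilon_i$, and numbers $\lambda_i>0$ with sum $1$ such that

$$\varepsilon_i(F-p_{\bar x})(t_i)=E\quad(i=1,\dots,r),\qquad\sum_{i=1}^r\lambda_i\varepsilon_i\,a(t_i)=0. \tag{5}$$

**Theorem 5.1** *Let $y$ be admissible for $\mathcal B=\{0\}$, as almost every $y$ is. Let $F$ be continuous on $T$.*

(i) *If $F$ is differentiable, then* (Q) *has exactly one solution $\bar x$.*

(ii) *If $F$ is $C^2$, there is $\gamma>0$, depending on $F$ and $y$, such that*

$$\|F-p_x\|\ge E+\gamma\min\{|x-\bar x|,\ |x-\bar x|^2\},\qquad\forall x\in\mathbb R^n. \tag{6}$$

*In particular, every minimizing sequence $(x^k)$ converges to $\bar x$, and*

$$|x^k-\bar x|=O\big((\|F-p_{x^k}\|-E)^{1/2}\big).$$

*Proof* If $p_v\equiv0$ for some $v\ne0$, then $Z(v)=T$ is infinite, contrary to admissibility. So the $a_j$ are linearly independent, and a solution $\bar x$ exists. If $E=0$, both assertions follow from the equivalence of the norms $|v|$ and $\|p_v\|$.

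Let $E>0$ and take the points in (5). The vectors $a(t_i)$ are dependent, so no contact set $Z(v)$ with $v\ne0$ contains all the $t_i$. In other words,

$$p_v(t_i)=0\ \text{ and }\ dp_v(t_i)=0\ \text{ for all }i\quad\Longrightarrow\quad v=0. \tag{7}$$

For $x\in\mathbb R^n$ put $v:=x-\bar x$, $\delta:=\|F-p_x\|-E\ge0$ and

$$s_i(t):=E+\delta-\varepsilon_i(F-p_x)(t)\ge0,\qquad t\in T.$$

By (5), the function $\varepsilon_i(F-p_{\bar x})$ attains its maximum $E$ at $t_i$, so its differential vanishes there. Therefore

$$s_i(t_i)=\delta+\varepsilon_ip_v(t_i),\qquad ds_i(t_i)=\varepsilon_i\,dp_v(t_i). \tag{8}$$

The second part of (5) now gives $\sum_i\lambda_is_i(t_i)=\delta$, and hence

$$0\le s_i(t_i)\le\delta/\lambda_i. \tag{9}$$

(i) If $x$ is a solution, then $\delta=0$. By (9), $s_i$ attains its minimum $0$ at $t_i$. By (8), $p_v(t_i)=0$ and $dp_v(t_i)=0$ for all $i$. By (7), $v=0$.

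(ii) For each $i$, choose finitely many smooth curves $\eta_{il}$, defined on $[-1,1]$ with values in the stratum of $t_i$, such that $\eta_{il}(0)=t_i$ and the vectors $\eta_{il}'(0)$ span the tangent space there. By (7), the quadratic form

$$R(v):=\sum_ip_v(t_i)^2+\sum_{i,l}\big((p_v\circ\eta_{il})'(0)\big)^2$$

is positive definite.

Let $|v|\le1$. Below, $C$ denotes constants independent of $v$. We have $\delta\le\|p_v\|\le C$. So (8) and (9) give

$$p_v(t_i)^2\le C\delta^2\le C\delta.$$

The functions $q:=s_i\circ\eta_{il}$ are nonnegative, and $q(0)$ and $\max|q''|$ are bounded independently of $v$. By Lemma 2.2, (8) and (9),

$$\big((p_v\circ\eta_{il})'(0)\big)^2=q'(0)^2\le Cq(0)\le C\delta.$$

Adding these estimates gives $R(v)\le C\delta$. Hence $\delta\ge\gamma|v|^2$ for some $\gamma>0$ and all $|v|\le1$.

Finally, $\delta$ is a convex function of $v$ that vanishes at $0$. For $|v|>1$ it follows that $\delta(v)\ge|v|\,\delta(v/|v|)\ge\gamma|v|$. This proves (6), from which the last assertion follows. □

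*Remark 5.1* Adding the same vector to all the $y_j$ multiplies all the $a_j$ by one positive smooth function. This does not affect admissibility for $\{0\}$. So one may fix $y_1=0$, and Theorem 5.1 also applies to the span of the constants and of Gaussians with almost any centres. After the substitution $t\mapsto(\log t^1,\dots,\log t^d)$, it applies to monomials with almost any real exponents on compact infinite sets $T\subset(0,\infty)^d$.

We close by showing that neither the differentiability of $F$ nor the exclusion of some centres can be dropped. The construction is Haar's.

**Proposition 5.1** *Let $d\ge2$, let $T$ have an interior point in $\mathbb R^d$, and let $V$ be spanned by $n\ge2$ Gaussians with distinct centres and a common covariance matrix.*

(i) *Some Lipschitz function has more than one best approximation from $V$.*

(ii) *If three of the centres are collinear, then some $C^\infty$ function has more than one best approximation from $V$.*

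*Proof* Suppose that $p\in V$ satisfies $0<\|p\|\le1$ and vanishes at $n+1$ distinct points $t_i\in T$. Choose $\nu\ne0$ with $\sum_i\nu_ia(t_i)=0$. Choose $\omega\in C^\infty(\mathbb R^d)$ with $|\omega|\le1$ and $\omega(t_i)=\operatorname{sign}\nu_i$, and put

$$F:=(1-|p|)\,\omega.$$

For every $q\in V$ we have $\sum_i\nu_i(F-q)(t_i)=\sum_i|\nu_i|$, so $\|F-q\|\ge1$. For $|s|\le1$ we have $|F-sp|\le1-|p|+|s||p|\le1$ on $T$. Thus all these $sp$ are best approximations.

It remains to find $p$. Let $t_0$ be an interior point of $T$.

(i) A suitable nonzero combination of $a_1$ and $a_2$ vanishes on the hyperplane $\langle y_1-y_2,t-t_0\rangle=0$. This hyperplane contains infinitely many points of $T$. The resulting $F$ is Lipschitz on $T$.

(ii) After relabelling, $y_2=y_1+s_2\tau$ and $y_3=y_1+s_3\tau$, where $\tau\ne0$ and $0<s_2<s_3$. With $\rho:=\langle\tau,t-t_0\rangle$, the function

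$$p(t):=a_1(t)\Big(\frac{e^{s_3\rho}-1}{s_3}-\frac{e^{s_2\rho}-1}{s_2}\Big)$$

belongs to $V$. It vanishes where $\rho=0$. It is positive elsewhere, because $(e^{s\rho}-1)/s$ is strictly increasing in $s$ for $\rho\ne0$. After scaling $p$, the function $F=(1-p)\omega$ is $C^\infty$. □

Thus, for $d\ge2$ and a common covariance matrix, centres on a grid with three points in a row never give uniqueness for all smooth functions on a domain, while random centres almost surely do. Our proof does not exhibit explicit admissible centres. It also relies on the identity $\nabla_{y_j}a_j=t\,a_j$, and we do not know whether Theorem 3.1 holds for other radial kernels, such as inverse multiquadrics.
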